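# The Optimal Slowdown for Universally Quickest Transshipments in Undirected Networks with Zero Transit Times

Claude

*Autonomous unpublished manuscript*

## Abstract

A network with several sinks may have no universally quickest transshipment, because the best flow for one deadline can be the wrong start for a later one. How much extra time does a single flow need to match the best flow for every deadline? In general directed networks, no constant factor suffices. I answer the question for undirected networks with zero transit times. There is always a flow that, for every $T$, has delivered by time $\gamma T$ as much as any flow can deliver by time $T$. Here $\gamma=3.5911\ldots$ is the root of $\gamma\ln\gamma=\gamma+1$. No smaller constant works, even on paths. For directed networks in which the two directions of each cut differ in capacity by a factor of at most $\beta$, the optimal constant is the root of $\gamma\ln\gamma=\gamma+\beta$.

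A continuous-time flow with integral rates and factor $(1+\varepsilon)\gamma$ can be found in time polynomial in the input size and $1/\varepsilon$. The assumption on transit times is needed: with arbitrary integer transit times, the worst-case factor for undirected networks with $k$ terminals is $\Theta(k)$.

## 1 Introduction

When the supplies in a network exceed what its arcs can carry at once, they must be sent over time. A *universally quickest transshipment*, also called an earliest arrival transshipment, leaves as little supply undelivered as possible at every moment. It is the natural solution when the deadline is not known. Hajek and Ogier [10] construct such a flow for networks with zero transit times and one sink. Fleischer [6] does so in the time of one parametric maximum flow computation, and gives an example with two sources and two sinks that has no such flow.

In that example, an early delivery goes to the wrong sink, and one-way arcs prevent the mistake from being repaired. This suggests a question. If links can be used in both directions, then mistakes can be repaired, but repairs take time. How much?

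Some loss is unavoidable. Take an undirected path $a,b,c,d$ with edge capacities $2,1,2$ and supplies $3,-1,1,-3$. The best initial delivery rate is 5, and it requires flow from $c$ to $b$. The best completion time is 2, and it requires the middle edge to be saturated from $b$ to $c$ throughout.

Say that a flow has *slowdown* $\alpha$ if, for every $T$, it leaves no more supply undelivered at time $\alpha T$ than the best flow for deadline $T$ leaves at time $T$. In this paper, I determine the slowdown that can be guaranteed when transit times are zero. For undirected networks it is exactly $3.5911\ldots$, whatever the number of terminals. More generally, for $\beta$-balanced networks it is exactly the root of $\gamma\ln\gamma=\gamma+\beta$, which grows like $\beta/\ln\beta$.

The flows I construct never store anything at a node and never take back a delivery. The lower bound holds even for flows that do both, and even when the network is a path. I also give a polynomial algorithm that comes within $1+\varepsilon$ of the bound with integral rates. It works in discrete time at the cost of a lower-order additive delay. Finally, I show that nonzero transit times raise the worst-case slowdown to $\Theta(k)$.

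Earlier work has mostly concerned one sink or general directed networks. Baumann and Skutella [4] solve the single-sink problem with transit times. Schmidt and Skutella [15] characterize the networks with zero transit times that always have a universally quickest transshipment. Schlöter [14] shows that, with transit times, deciding existence is NP-hard. The relaxation of time used here comes from Baumann and Köhler [3], who study flow-dependent transit times between one source and one sink.

The closest work is that of Groß, Kappmeier, Schmidt and Schmidt [9], on arbitrary networks with several sinks. They show that one flow can deliver half the optimal amount at all times, and that one half is best possible. They also study the relaxation of time, which admits no constant factor in that generality. I know of no earlier constant bound on the slowdown for undirected networks with several sources and sinks.

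The upper bound averages optimal flows over a logarithmic range of deadlines. This is a deterministic form of the randomly shifted geometric sequences used in linear search [12] and in the minimum latency problem, where Goemans and Kleinberg [8] obtain the same constant $3.5911\ldots$. Two further ingredients are needed here. The averaged flows must be nested, so that no delivery is undone. The lower bound must hold against all flows, although only the total undelivered supply is measured.

## 2 Notation

The network $\mathcal N=(V,E,u)$ is strongly connected and has $m$ arcs, with positive integer capacities at most $U$. The integer supplies $\sigma_v$ sum to zero. The $k$ *terminals* are the *sources*, with $\sigma_v>0$, and the *sinks*, with $\sigma_v<0$. The total positive supply is $\Sigma$. Transit times are zero until Section 6.

Write $\delta^+(A)$ and $\delta^-(A)$ for the arcs leaving and entering a node set $A$. For rational $\beta\ge1$, the network is *$\beta$-balanced* [5] if $u(\delta^-(A))\le\beta\,u(\delta^+(A))$ for all $A$. An undirected edge is a pair of opposite arcs of equal capacity, so undirected networks are 1-balanced. Throughout, $\gamma$ is the unique root greater than 1 of $\gamma\ln\gamma=\gamma+\beta$. Since the logarithm lies below its tangent at $\gamma$,

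$$\ln\gamma=1+\beta/\gamma,\qquad\text{and}\qquad x+\beta\ \ge\ \gamma\ln x\quad\text{for all }x>0. \tag{1}$$

For a vector $F$ on the arcs, $\partial F$ is the vector of net outflows at the nodes. A *shipment* is a vector $y$ on the nodes that sums to zero and is nonnegative at sources, nonpositive at sinks, and zero elsewhere. Its value $|y|$ is its sum over the sources. Write $y\preceq y'$ if $y'-y$ is a shipment.

A *dynamic flow* is a measurable function $f(\theta)$, $\theta\ge0$, with $0\le f(\theta)\le u$. Put $z(\theta)=\int_0^\theta\partial f$. The supply remaining at time $\theta$ is $\sigma-z(\theta)$, and the *excess* is

$$x_f(\theta)=\sum_v\max\{\sigma_v-z_v(\theta),0\}=\tfrac12\|\sigma-z(\theta)\|_1 .$$

This definition allows any amount of storage, or even deficit, at any node. The flow is *monotone* if, at all times, $\partial f(\theta)$ is a shipment and $z(\theta)\preceq\sigma$. A monotone flow uses no storage, and its excess is $\Sigma-|z(\theta)|$.

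The static network $\mathcal N'(T)$ has capacities $Tu$ on $E$. It also has *terminal arcs* of capacity $|\sigma_v|$, from a super-source to each source and from each sink to a super-sink. Let $s(T)$ be its maximum flow value, and put $e(T)=\Sigma-s(T)$.

A *$T$-flow* is a flow in $\mathcal N'(T)$. Equivalently, it is a vector $F$ with $0\le F\le Tu$ and $0\preceq\partial F\preceq\sigma$. It is *maximum* if $|\partial F|=s(T)$. A dynamic flow $f$ has *slowdown* $\alpha$ if

$$x_f(\alpha T)\le e(T)\qquad\text{for all }T\ge0 .$$

## 3 Nested flows and reversed flows

This section collects three standard facts. The first, essentially from [6], shows that $e(T)$ is the right benchmark.

**Lemma 3.1** *The least excess of any dynamic flow at time $T$ is*
$$e(T)=\max_{A\subseteq V}\ \bigl[\sigma(A)-T\,u(\delta^+(A))\bigr].$$

**Proof:** The cut of $\mathcal N'(T)$ formed by $A$ and the super-source has capacity $\Sigma-\sigma(A)+Tu(\delta^+(A))$. This gives the formula. Every dynamic flow leaves net supply at least $\sigma(A)-Tu(\delta^+(A))$ in $A$ at time $T$, so its excess is at least $e(T)$. Sending a maximum $T$-flow at a constant rate attains this bound. ∎

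Thus $s$ is nondecreasing, concave and piecewise linear, with finitely many breakpoints. Strong connectivity gives $s(\Sigma)=\Sigma$. Also, $s$ is linear on $[0,1/(mU)]$: in this range at most one unit can be sent, so the terminal arcs impose no restriction.

Raising the deadline may force flow to be rerouted, but it never forces a terminal to ship less. The argument is the one used for lexicographically optimal flows [13].

**Lemma 3.2** *Given a $T$-flow $F$ and $T'\ge T$, one maximum flow computation finds a maximum $T'$-flow $F'$ with $\partial F\preceq\partial F'$. If $F$ and $T'$ are integral, so is $F'$.*

**Proof:** Augment $F$ in $\mathcal N'(T')$. A simple augmenting path never enters the super-source or leaves the super-sink. The reverse terminal arcs can therefore be deleted from the residual network, and then the flow on a terminal arc never decreases. ∎

Call a sequence of flows *nested* if their net outflows increase in the order $\preceq$.

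By Hoffman's circulation theorem [11], a network is $\beta$-balanced if and only if it has a circulation $C$ with $u\le C\le\beta u$; see also [5, Theorem 2.3]. One maximum flow computation finds $C$. In an undirected network we may take $C=u$. This circulation lets us subtract flows.

**Lemma 3.3** *Let $\mathcal N$ be $\beta$-balanced, and let $T,T'\ge0$. If $-Tu\le H\le T'u$, then $H+TC$ has the same net outflows as $H$, and $0\le H+TC\le(T'+\beta T)u$.*

**Proof:** We have $\partial C=0$ and $Tu\le TC\le\beta Tu$. ∎

## 4 Transshipments with small slowdown

In this section the network is $\beta$-balanced. I first give a formula for a flow with slowdown $\gamma$. I then turn it into a polynomial algorithm, and finally make the flow integral.

### 4.1 A continuous-time solution

Let $0=t_0<t_1<\dots<t_p=\Sigma$ include all breakpoints of $s$. Use Lemma 3.2 to choose nested maximum $t_i$-flows $F(t_i)$, starting from $F(0)=0$. Interpolate linearly between them, and put $F(T)=F(\Sigma)$ for $T>\Sigma$.

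Since $s$ is linear between consecutive $t_i$, every $F(T)$ is a maximum $T$-flow. The shipments $y(T)=\partial F(T)$ increase with $T$ in the order $\preceq$.

We cannot simply follow the curve $F(T)$, because its derivative may violate the capacities by a large factor. Instead we follow a moving average. At time $\theta$, the flow adds a little of the solution for deadline $\theta$ and removes a little of the solution for deadline $\theta/\gamma$:

$$f(\theta)=\frac{F(\theta)-F(\theta/\gamma)+(\theta/\gamma)\,C}{\theta\ln\gamma},\qquad 0<\theta\le\gamma\Sigma . \tag{2}$$

After time $\gamma\Sigma$, put $f=0$.

**Theorem 4.1** *Every $\beta$-balanced network with zero transit times has a monotone dynamic flow with slowdown $\gamma$.*

**Proof:** By Lemma 3.3, the numerator of (2) lies between $0$ and $\theta(1+\beta/\gamma)u$. By (1), this upper bound equals $(\theta\ln\gamma)u$. Hence $0\le f(\theta)\le u$.

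The net outflow is
$$\partial f(\theta)=\frac{y(\theta)-y(\theta/\gamma)}{\theta\ln\gamma},$$
which is a shipment. Since $y(T)=O(T)$ near zero, integration gives
$$z(\theta)=\frac1{\ln\gamma}\int_{\theta/\gamma}^{\theta}y(T)\,\frac{dT}{T}.$$
This is a weighted average of the shipments $y(T)$ with $\theta/\gamma\le T\le\theta$. Therefore $y(\theta/\gamma)\preceq z(\theta)\preceq\sigma$. So $f$ is monotone, and $|z(\gamma T)|\ge|y(T)|=s(T)$ for every $T$. ∎

### 4.2 A polynomial algorithm

The function $s$ may have many breakpoints, so the algorithm uses a geometric sequence of deadlines instead. Fix a rational $0<\varepsilon\le1$ and put $q=1+\varepsilon/3$. Let $w$ be a positive integer minimizing

$$c=\frac{q^w+\beta}{w(q-1)} .$$

This expression is convex in $w$, and its real minimizer is $\log_q\gamma$. Hence $w\le\lceil\log_q\gamma\rceil$. At $w=\lceil\log_q\gamma\rceil$ we have $q^w\le q\gamma$ and $w(q-1)\ge\ln\gamma$. It follows that

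$$c\le q\gamma,\qquad cq\le q^2\gamma\le(1+\varepsilon)\gamma. \tag{3}$$

Figure 1 gives the algorithm.

```
Slowdown(N, σ, ε)

Find a circulation C with u ≤ C ≤ βu.
T_j = q^j/(mU) for j ≥ 0.   J = least index with T_J ≥ Σ.
Find nested maximum T_j-flows F_0, ..., F_J.   F_j = F_J for j > J.
During [0, cT_0), send flow at rate
    (F_0 + ... + F_{w-1}) / (w c T_0).
For j = 0, ..., J-1, during [cT_j, cT_{j+1}), send flow at rate
    (F_{j+w} - F_j + T_j C) / (T_{j+w} + βT_j).
```

*Figure 1: The algorithm with slowdown $(1+\varepsilon)\gamma$*

**Theorem 4.2** *In a $\beta$-balanced network with zero transit times, $O(\varepsilon^{-1}\log(mU\Sigma))$ maximum flow computations yield a piecewise constant, monotone flow with slowdown $(1+\varepsilon)\gamma$. With further work polynomial in the input size and $1/\varepsilon$, all flow rates can be made integral.*

**Proof:** The algorithm uses $J+2$ maximum flow computations, on numbers of length polynomial in the input size and $1/\varepsilon$. The first phase respects the capacities because
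$$T_0+\dots+T_{w-1}=T_0\,\frac{q^w-1}{q-1}\le wcT_0 .$$
The other phases respect them by Lemma 3.3.

Let $y_j=\partial F_j$. The phase starting at $cT_j$ has length $c(q-1)T_j=(T_{j+w}+\beta T_j)/w$, so it ships $(y_{j+w}-y_j)/w$. By induction,
$$z(cT_j)=\frac{y_j+\dots+y_{j+w-1}}{w}\ \succeq\ y_j .$$
In particular $z(cT_J)=\sigma$, and the flow is monotone.

If $T_{j-1}\le T\le T_j$ with $1\le j\le J$, then at least $s(T_j)\ge s(T)$ has been delivered by time $cT_j\le cqT$. If $T>T_J$, everything has been delivered by time $cT$. If $T\le T_0$, the amount delivered by time $cT$ is at least $(T/T_0)s(T_0)=s(T)$. By (3), the slowdown is as claimed.

To make the rates integral, extend the rate vector of each phase to the terminal arcs, using its net outflows. By the integrality of flow polytopes, this vector is a convex combination of at most $m+k+1$ integral flows, each obtained by rounding every entry up or down. Such a combination can be found in polynomial time. Each of these flows respects $u$ and has a shipment as its net outflow.

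Divide the phase among these flows in proportion to their coefficients, in order of decreasing value. The state at the end of each phase is unchanged. Within a phase, the amount delivered becomes a concave function of time with the same endpoints, so it is at least what it was before. ∎

### 4.3 The discrete-time case

In discrete time, the flow must be integral and constant on each interval $[i,i+1)$ with $i$ an integer. We can no longer divide a phase at arbitrary moments, so we divide the shipments instead. The following lemma is a case of the decomposition theorem of Baum and Trotter [2]. The two-level network of [6] performs a similar peeling step.

**Lemma 4.3** *Let $G$ be an integral vector on the arcs of $\mathcal N'$, possibly with negative entries, that conserves flow at every node of $V$. For each positive integer $w$, $G$ is a sum of $w$ such vectors, each lying between $\lfloor G/w\rfloor$ and $\lceil G/w\rceil$.*

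**Proof:** By the integrality of flow polytopes, $G/w$ can be rounded to an integral vector $G'$ that conserves flow and lies within these bounds. Entry by entry,
$$(w-1)\lfloor G/w\rfloor\le G-G'\le(w-1)\lceil G/w\rceil .$$
Apply induction to $G-G'$. ∎

**Theorem 4.4** *Fix $\beta$. Every $\beta$-balanced network with zero transit times has a monotone, integral, discrete-time flow that, for every $T$, delivers at least $s(T)$ by time*
$$(1+\varepsilon)\gamma T+O\bigl(\varepsilon^{-2}\log(T+2)\bigr).$$
*The implied constant depends only on $\beta$. The flow can be found in time polynomial in the input size and $1/\varepsilon$.*

**Proof:** Keep $q$, $w$ and $c$, but now put $T_j=\lceil q^j\rceil$ for $j\ge0$. Choose nested integral maximum $T_j$-flows $F_j$, keeping $F_j$ fixed from the first index $J$ with $T_J\ge\Sigma$. For $j<0$, put $T_j=0$ and $F_j=0$.

Use Lemma 4.3 to split $F_i-F_{i-1}$ into pieces $G_i^0,\dots,G_i^{w-1}$. The difference is nonnegative on the terminal arcs, so each $\partial G_i^l$ is an integral shipment. For $j=-w,\dots,J-1$, phase $j$ will ship $\partial H_j$, where
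$$H_j=\sum_{i=j+1}^{j+w}G_i^{\,j\bmod w}.$$
For each $0\le i\le J$, the phases $i-w,\dots,i-1$ use every piece of $F_i-F_{i-1}$ exactly once. Hence the total shipped is always $\preceq\sigma$, and it is $\succeq\partial F_j$ after phase $j-1$.

On each arc $a\in E$, the vector $H_j$ differs from $(F_{j+w}-F_j)/w$ by at most $w\le wu_a$. By Lemma 3.3, $\partial H_j$ can be shipped in time
$$\lambda_j=\Bigl\lceil\frac{T_{j+w}+\beta T_j}{w}+(1+\beta)w\Bigr\rceil\ \le\ c\,(q^{j+1}-q^j)+3(1+\beta)w .$$
The inequality uses $T_i\le q^i+1$.

Since $\partial H_j$ and $\lambda_j$ are integral, there is an integral $\lambda_j$-flow with these net outflows. Lemma 4.3 splits it into $\lambda_j$ integral flows, each at most $u$, to be sent in consecutive time steps. Fleischer's integral transshipment algorithm [6, Section 4] finds such a storage-free schedule, in compact form, in polynomial time.

Phase $j-1$ therefore ends by time $cq^j+3(1+\beta)w(w+j)$. Given $T$, take the least $j\ge0$ with $q^j\ge T$, or take $j=J$ if that is smaller. Then $|\partial F_j|\ge s(T)$, $q^j\le qT+1$, and $j=O(\varepsilon^{-1}\log(T+2))$. The bound follows from (3) and $w=O(1/\varepsilon)$. ∎

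## 5 A matching lower bound

On a path, a transshipment can be pictured as follows. Give each edge a height, so that the supply at a node is the difference between the heights of its two edges. Sending flow through an edge moves that edge up or down, at a speed limited by its capacity. The excess is half the total variation of the heights.

I use edges of many levels. Each level is slower and much rarer than the one before, and starts higher. For deadline $q^j$, all edges of level at most $j$ can meet at height $j$. A flow with small slowdown must then keep these edges close together on average. As a result, the average height can rise only at the speed of the slowest level that has joined.

Fix $0<\alpha<\gamma$. The parameters in this section are new. Choose a rational $q>1$ so close to 1 that $\alpha(q-1)<\gamma\ln q$. Then choose a rational $a$ and a positive integer $L$ with

$$\frac1{\gamma\ln q}\le a<\frac1{\alpha(q-1)},\qquad \bigl(1-\alpha a(q-1)\bigr)L>(\alpha+\beta)a+1. \tag{4}$$

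Put $D=L+\beta a$, choose an integer $K\ge(4L+1)D$, and put $n=K^L$.

The nodes are $1,\dots,n$. For $1\le i<n$, edge $i$ joins nodes $i$ and $i+1$. Its *level* $\ell(i)$ is the largest $j$ such that $K^j$ divides $i$. The arc $(i,i+1)$ has capacity $aq^{-\ell(i)}$, and the arc $(i+1,i)$ has $\beta$ times this capacity. The network is $\beta$-balanced, and it is undirected when $\beta=1$.

Define heights and supplies by
$$h_0=h_n=L,\qquad h_i=\ell(i)+\beta a\quad(1\le i<n),\qquad \sigma_i=h_{i-1}-h_i\quad(1\le i\le n).$$
The supplies sum to zero. All data are rational. Multiplying capacities and supplies by a common factor makes them integral and changes no slowdown, so I work with the unscaled data.

Given a dynamic flow $f$, let $h_i(\theta)$ be $h_i$ plus the net amount sent from $i$ to $i+1$ by time $\theta$. Keep $h_0$ and $h_n$ fixed. The supply remaining at node $i$ is then $h_{i-1}(\theta)-h_i(\theta)$, so

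$$2x_f(\theta)=\sum_{i=1}^n|h_{i-1}(\theta)-h_i(\theta)|. \tag{5}$$

**Lemma 5.1** *For $0\le j<L$ we have $e(q^j)\le DK^{L-j-1}$. Also $e(q^L)=0$.*

**Proof:** Let $0\le j\le L$, consider an edge of level $\ell\le j$, and put $d=j-\ell$. In time $q^j$, its height can change by any amount in $[-\beta aq^d,\ aq^d]$. To reach height $j$, it must change by $d-\beta a$. This is at least $-\beta aq^d$. It is also at most $aq^d$, because (1) and (4) give
$$a(q^d+\beta)\ \ge\ a\gamma\, d\ln q\ \ge\ d .$$

So we can move all edges of level at most $j$ to height $j$ by time $q^j$, leaving the others alone. If $j=L$, all heights are then equal. If $j<L$, a term of (5) is nonzero only when one of its two indices is a multiple of $K^{j+1}$. There are at most $2K^{L-j-1}$ such terms. Each is at most $D$, since all heights lie in $[0,D]$. Now apply Lemma 3.1. ∎

For $0\le j<L$, let $M_j(\theta)$ be the mean of $h_i(\theta)$ over the $K^{L-j}$ multiples $i$ of $K^j$ in $\{1,\dots,n\}$. Thus $M_0$ is the mean of $h_1,\dots,h_n$.

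**Lemma 5.2** *For every dynamic flow $f$, the mean $M_j$ increases at rate at most $aq^{-j}$, and*
$$|M_j(\theta)-M_0(\theta)|\le \frac{2x_f(\theta)}{K^{L-j}} .$$

**Proof:** Each height in $M_j$ either is fixed or belongs to an edge of level at least $j$. This gives the rate.

Split $\{1,\dots,n\}$ into $K^{L-j}$ consecutive blocks of length $K^j$. The last indices of the blocks are exactly those in $M_j$. In each block, the last height differs from the block's mean by at most the variation of the heights within the block. Average over the blocks and use (5). ∎

**Theorem 5.3** *For every rational $\beta\ge1$ and every $\alpha<\gamma$, there is a $\beta$-balanced path with zero transit times on which no dynamic flow, monotone or not, has slowdown $\alpha$. For $\beta=1$ the path is undirected.*

**Proof:** Suppose that $x_f(\alpha q^j)\le e(q^j)$ for $j=0,\dots,L$.

Fix $j<L$. Since $e$ is nonincreasing, Lemma 5.1 bounds the excess by $DK^{L-j-1}$ at both times $\alpha q^j$ and $\alpha q^{j+1}$. By Lemma 5.2, $|M_j-M_0|\le2D/K$ at both times. Between them, $M_j$ rises by at most $\alpha a(q-1)$. Hence
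$$M_0(\alpha q^{j+1})-M_0(\alpha q^j)\le\alpha a(q-1)+4D/K .$$

All but a $1/K$ fraction of the indices $1,\dots,n$ have level zero, so $M_0(0)\le\beta a+D/K$. By Lemma 5.2,
$$M_0(\alpha)\le(\alpha+\beta)a+D/K .$$
At time $\alpha q^L$ the excess is zero, so every height equals $h_0=L$. Adding up the increments gives
$$L=M_0(\alpha q^L)\le(\alpha+\beta)a+L\,\alpha a(q-1)+(4L+1)D/K .$$
The last term is at most 1, which contradicts (4). ∎

Theorems 4.1 and 5.3 together answer the question of this paper.

**Corollary 5.4** *The least slowdown that can be guaranteed in all $\beta$-balanced networks with zero transit times is exactly $\gamma$. For undirected networks, and also for undirected paths, it is $3.5911\ldots$.*

The proof of Theorem 5.3 uses only the deadlines $1,q,\dots,q^L$. Multiplying the supplies by a large number multiplies these deadlines by the same number. So an additive delay of $o(T)$, independent of the network, does not let a monotone flow beat $\gamma$. In particular, the constant $\gamma$ in Theorem 4.4 is also best possible.

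## 6 Nonzero transit times

Now let the network be undirected, and give the two arcs of each edge the same nonnegative integer transit time. No node may send flow that it does not hold. The amount *delivered* is the amount held at the sinks, counted at each sink up to its demand. Let $s(T)$ be the most that can be delivered at time $T$. A flow has slowdown $\alpha$ if it has delivered at least $s(T)$ at time $\alpha T$, for every $T$.

Repairs are still possible, but a repair may have to travel past every terminal. The upper bound below uses doubling, together with the averaging of path flows over time due to Fleischer and Skutella [7]. The lower bound uses an alternating chain like one that Arulselvan, Groß and Skutella [1] use for orientation problems.

**Theorem 6.1** *Every undirected network with $k$ terminals and integer transit times has a flow with slowdown $4(k+1)$. For every even $k$ and every $\alpha<k/2$, some undirected path with $k$ terminals and transit times in $\{0,1\}$ has no flow with slowdown $\alpha$.*

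**Proof:** For the upper bound, put $T_j=2^j/(mU)$. Form the time-expanded network with step $T_0$ and horizon $T_j$. Join all copies of each terminal to one master node, and attach the terminal arcs to the master nodes. Transit times are multiples of $T_0$, so integrating a dynamic flow over the steps shows that the maximum flow value is at least $s(T_j)$.

These networks grow with $j$. The proof of Lemma 3.2 therefore gives maximum flows with shipments $y_0\preceq y_1\preceq\cdots$, and eventually $y_j=\sigma$. Decompose the $j$th flow into paths. These project to a family $P_j$ of weighted source-sink walks in $\mathcal N$. Each walk has transit time at most $T_j$, and the total load, counted with multiplicity, is at most $T_ju$.

Phase 0 sends $P_0$ at a constant rate for time $T_0$. Since $T_0<1$, only arcs of transit time zero matter up to this time. As in Section 3, $s$ is linear on $[0,T_0]$, so this phase is optimal at every moment.

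For phase $j\ge1$, form a weighted digraph on the terminals. It has one arc for each walk of $P_j$ and one for the reversal of each walk of $P_{j-1}$. Its net outflow is the shipment $y_j-y_{j-1}$. Decompose it into simple source-sink paths and cycles, and discard the cycles.

Each path has at most $k-1$ arcs, so it expands to a walk in $\mathcal N$ of transit time at most $(k-1)T_j$. The total load of these walks is at most $(T_j+T_{j-1})u\le2T_ju$. Feed each walk at a constant rate for time $2T_j$, and wait for all flow to arrive. This respects the capacities and takes time at most $(k+1)T_j$.

Phase $j$ thus ends by time $2(k+1)T_j$, with at least $s(T_j)$ delivered. The amount delivered never decreases. For $T_{j-1}\le T\le T_j$ we have $2(k+1)T_j\le4(k+1)T$, which proves the upper bound.

For the lower bound, let $k=2p$ and take the path $a_1,b_1,a_2,b_2,\dots,a_p,b_p$. Each $a_i$ has supply 1, each $b_i$ has demand 1, and every edge has capacity $U$. The edges $a_ib_i$ have transit time 1, and the others have transit time 0. Then $s(1/U)\ge p-1$ and $s(1+1/U)=p$.

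Suppose a flow has slowdown $\alpha$. It finishes by time $\alpha/U+\alpha$. At least one unit must cross each edge $a_ib_i$, so the integral over time of the amount in transit is at least $p$. Before time $\alpha/U$, at most $p$ units are in transit. From then on, at least $p-1$ units are at the sinks, so at most one unit is in transit. Hence $p\le p\alpha/U+\alpha$. If $\alpha<p$, this fails for large $U$. ∎
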